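\documentclass{report}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Bounding the Taylor Remainder Series from Random Complex Lines:\\
Optimal Trust Regions at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic differentiation scales to deep computations with many inputs.
Automatically-derived bounds on the Taylor remainder series do not. With $n$
inputs, a degree $k$ bound stores about $n^k$ numbers per intermediate variable,
and it can loosen exponentially with depth.

We give a randomized algorithm that removes both problems for functions composed
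of analytic atoms. It has two ingredients:
\begin{enumerate}
\item A sharp inequality. If a holomorphic function exceeds a bound on the unit
ball of $\Cx^n$, then it exceeds the \emph{same} bound on a random complex disc
in the ball of radius $\Lambda$ with probability at least $(1-\Lambda^{-2})^n$.
\item A test that validates the whole computation from Taylor coefficients along
such discs, without propagating any intervals.
\end{enumerate}
The cost is that of polylogarithmically many function evaluations. The trust
region can be a $1/(2\sqrt{n+1})$ fraction of the complex ball on which the
computation is well behaved, whatever its depth. The bound is within
$O(n^{k/2-1})$ of the sharp bound on that ball. For methods that query
derivatives, this factor is optimal up to logarithms, and our tradeoff between
radius and work is optimal up to polynomial factors. At a similar cost we compute
diagonal quadratic enclosures within $1+\epsilon$ of the narrowest, up to an
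explicit cubic term.
\end{abstract}

\tableofcontents

\chapter{Introduction}

A Taylor polynomial can be used safely only where its error is under control.
Streeter and Dillon \cite{autobound} showed how to obtain such control from the
symbolic expression for a function $f:\R^n\to\R$. Their AutoBound algorithm passes
interval polynomials through the expression. Its bounds are exact at the reference
point $x_0$, so they can drive majorization-minimization (MM) optimizers
\cite{universal}.

They left two questions open. The first is how tight automatically-derived bounds
are. The second is whether such bounds, and diagonal quadratic bounds in
particular, can be computed at roughly the cost of a gradient.

Both questions are hardest when the trust region is not tiny. On a shrinking
region only the first omitted Taylor coefficient matters. On a region of fixed
size, coefficients of all orders matter, and one must also rule out singularities
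of every intermediate variable. Interval methods do this one operation at a time,
and their losses compound. For example, let $Q$ rotate the plane by $45^\circ$,
and compute $f(x)=(1,1)\,Q^\ell\exp(x)$ by applying $Q$ repeatedly. If $8$ divides
$\ell$, then $f(x)=e^{x_1}+e^{x_2}$. Yet each rotation multiplies the total width
of AutoBound's intervals by $\sqrt2$.

In this work we bound the remainder on a whole ball by examining a few random
complex lines through its center. Given a radius $r$ and a degree $k\ge2$, our
algorithm returns $\beta$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
f(x_0+z)\in\underbrace{\sum_{j<k}\frac1{j!}\nabla^jf(x_0)[z,\dots,z]}_{\text{Taylor polynomial}}
+[-\beta,\beta]\,\|z\|^k\qquad\text{for all }\|z\|\le r.
\end{equation}
The probability is over the algorithm's own random choices. When the bound holds,
it holds for all $z$ at once.

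Let $\beta_k^*(r)$ be the smallest coefficient that is valid on the complex ball
of radius $r$. If the expression is well behaved on the complex ball of radius
$2\sqrt{n+1}\,r$, then up to an arbitrarily small additive term,
\begin{equation}\label{eq:headline}
\beta_k^*(r)\ \le\ \beta\ \le\ 4\,(n+1)^{k/2-1}\,\beta_k^*\big(2\sqrt{n+1}\,r\big).
\end{equation}
Neither the size nor the depth of the expression appears in \eqref{eq:headline}.
For fixed $k$, the running time is the size $s$ of the expression times a
polynomial in the logarithms of $s$, $1/\delta$, the accuracy, and a bound $K$ on
the intermediate values and their sensitivities.

More generally, the factor $2\sqrt{n+1}$ in the radius can be brought arbitrarily
close to any $\Lambda>1$ by using about $(1-\Lambda^{-2})^{-n}$ lines. We prove
that any method based on derivative queries needs this much work, up to
polynomial factors.

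\section{Outline}

Chapter~\ref{chap:lines} proves the inequality that transfers bounds from lines to
balls. Chapter~\ref{chap:alg} presents the LineBound algorithm and its diagonal
variant. Chapter~\ref{chap:opt} gives matching lower bounds and explains the
limitations of our results. Chapter~\ref{chap:apps} describes applications,
Chapter~\ref{chap:related} covers related work, and Chapter~\ref{chap:end}
concludes. Longer proofs are in Appendix~\ref{app}.

\section{An End-to-End Example}

Let $f(x)=1/(1-a^{\mathsf T}x)$ and $x_0=0$, where the unit vector $a$ is hidden
inside a long expression. Draw $w$ uniformly from the ball of radius $\sqrt{n+1}$
in $\Cx^n$. One-dimensional Taylor-mode differentiation gives
\[
f(tw)=1+ct+c^2t^2+\cdots,\qquad c=a^{\mathsf T}w.
\]
We have $|c|\ge1$ with probability $(n/(n+1))^n>1/e$. Among $50$ lines, the
largest $|c|$ is therefore at least $1$, except with probability below $10^{-9}$.
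For large $n$ it is typically close to $2$.

Suppose it equals $2$. We infer that the degree $j$ term of $f$ is at most
$2^j\|z\|^j$ in \emph{every} direction. Summing over $j\ge2$ gives \eqref{eq:goal}
with $k=2$, $r=\frac14$ and $\beta=8$. The sharp value is $\frac43$.

This inference seems to rely on the special form of $f$. We will see that it is
valid for every $f$, because a power of a linear form is the polynomial that is
best at hiding from a random line.

\chapter{From Lines to Balls}\label{chap:lines}

\section{Definitions and Notation}

Throughout, $n\ge2$, $\|z\|$ is the Euclidean norm, and $\ball(r)$ is the closed
ball of radius $r$ about $0$ in $\Cx^n$. For a homogeneous polynomial $p$, let
$\|p\|=\max_{\ball(1)}|p|$. We write $f(x_0+z)=\sum_jp_j(z)$ near $z=0$, where
$p_j$ is homogeneous of degree $j$.

\begin{definition}[Sharp coefficient]
Let $R_{k-1}(z)=f(x_0+z)-\sum_{j<k}p_j(z)$. If this function is holomorphic on
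$\ball(r)$, its \emph{sharp coefficient} is
$\beta_k^*(r)=\sup_{0<\|z\|\le r}|R_{k-1}(z)|/\|z\|^k$.
\end{definition}

Cauchy's estimate on lines through the origin gives
\begin{equation}\label{eq:cauchy}
\|p_j\|\,r^{j-k}\le\beta_k^*(r)\qquad(j\ge k).
\end{equation}
Given $\Lambda>1$, a \emph{random direction} is a vector $w$ drawn uniformly from
$\ball(\Lambda)$. Its first coordinate satisfies
$\Pr[|w_1|>t]=(1-t^2/\Lambda^2)^n$ for $0\le t\le\Lambda$. We set
\[
q=(1-\Lambda^{-2})^n.
\]
For $\Lambda=\sqrt{n+1}$ we have $q>1/e$.

\section{Background}

We use two classical theorems.
\begin{itemize}
\item \emph{P\'olya's theorem} \cite{polya,ransford}. If $g$ is a nonconstant monic
polynomial in one complex variable, then $\{t:|g(t)|\le1\}$ has area at most $\pi$.
\item \emph{Banach's theorem} \cite{banach}. If $p(z)=T[z,\dots,z]$ for a symmetric
$j$-linear form $T$ on a real or complex Euclidean space, then
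$|T[z_1,\dots,z_j]|\le\|z_1\|\cdots\|z_j\|\max_{\|z\|\le1}|p(z)|$.
\end{itemize}

\section{A Sharp Inequality}

The probability in the following lemma does not depend on the degree. This is what
allows a few lines to control a whole Taylor series.

\begin{lemma}\label{lem:hom}
For every homogeneous polynomial $p$, a random direction satisfies
$\Pr\big[\,|p(w)|\ge\|p\|\,\big]\ge q$.
\end{lemma}
\begin{proof}
We may assume $p$ is nonconstant. After scaling and a unitary change of
coordinates, $\|p\|=p(e_1)=1$. Fix $w'=(w_2,\dots,w_n)$. Then $w_1$ is uniform on a
disc about $0$, of some area $S$, and $p(w_1,w')$ is monic in $w_1$. By P\'olya's
theorem,
\[
\Pr\big[\,|p(w)|\le1\mid w'\,\big]\le\min\{1,\pi/S\}=\Pr\big[\,|w_1|\le1\mid w'\,\big].
\]
Averaging over $w'$ gives $\Pr[|p(w)|\le1]\le1-q$.
\end{proof}

Applying the lemma to all powers of a function removes the need for homogeneity,
with no loss.

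\begin{theorem}\label{thm:lines}
Let $g$ be holomorphic near $0\in\Cx^n$. Suppose that for all $w$ in a set of
probability greater than $1-q$, the function $t\mapsto g(tw)$ extends
holomorphically to $|t|<1$ with modulus at most $M$. Then $g$ extends
holomorphically to $\|z\|<1$ with modulus at most $M$. No smaller threshold than
$1-q$ has this property.
\end{theorem}

In particular, for every polynomial $g$,
\begin{equation}\label{eq:detect}
\max_{\ball(1)}|g|>M\quad\Longrightarrow\quad
\Pr\Big[\max_{|t|=1}|g(tw)|>M\Big]\ge q.
\end{equation}

\chapter{The LineBound Algorithm}\label{chap:alg}

An algorithm sees only finitely many Taylor coefficients, and does not know in
advance where $f$ is defined. We now show that logarithmically many coefficients
are enough.

\section{Definitions and Notation}

A symbolic expression has variables $v_1,\dots,v_s$. The first $n$ are the inputs
and the last is the output. Every non-input variable is an analytic atomic
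function of one or two earlier variables.

We count exact arithmetic operations on complex numbers. We assume that each atom
and its first two derivatives can be applied to power series truncated at degree
$D$ in $O(D^2)$ operations. This holds for arithmetic, $\exp$, $\log$, powers,
$\tanh$, softplus and the other usual smooth atoms \cite{griewank}.

\begin{definition}[Scaled expression]
Give each variable a \emph{scale} $\rho_i>0$, and put
$u_i=(v_i-v_i(x_0))/\rho_i$. The equations of the expression at the input $x_0+z$
then take the form
\begin{equation}\label{eq:program}
u=\Phi(u)+Bz.
\end{equation}
Here $(Bz)_i=z_i/\rho_i$ and $\Phi_i=0$ for $i\le n$. For $i>n$, $(Bz)_i=0$ and
$\Phi_i$ depends on at most two earlier coordinates. We require each $\Phi_i$ to be
holomorphic near $\{\|u\|_\infty\le4\}$ and bounded on that set by a known number
$K\ge2$. We write $M=\rho_s$ for the scale of the output.
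\end{definition}

This requirement concerns one atom at a time and is easy to meet. An argument of
$\tanh$ can have scale $\frac13$. An argument of $\log$ whose value is $v>0$ can
have scale $v/5$. A variable used only in sums and products can have a very large
scale, because the cost will depend only on $\log K$.

The \emph{sensitivity matrix} is $G(z)=(I-\Phi'(u(z)))^{-1}$. Its entry $G_{ij}$
is the factor by which a small error in $u_j$ is amplified in $u_i$.

\begin{definition}[Regularity]
The expression is \emph{regular} on a set $S\subseteq\Cx^n$ if, for every
$z\in S$, evaluating \eqref{eq:program} gives $\|u(z)\|_\infty\le1$ and
$\max_{i,j}|G_{ij}(z)|\le K$.
\end{definition}

Regularity is a statement about the true values of the variables. It says that
they stay away from singularities and that nothing overflows.

The condition on $G$ affects only the running time. If the atoms are bounded by
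$K_0\ge2$ and the depth is $\ell$, it holds automatically with $K=2K_0^{\ell}$, by
Cauchy's estimate and the finite Neumann series for $G$. Even then our overhead is
polynomial in $\ell$. For a numerically stable expression $\log K$ is much
smaller, as in the rotation example, where it does not grow with $\ell$.

\section{Validating the Whole Expression at Once}

Fix a margin $\eta\in(0,1)$ and an accuracy $\tau\in(0,1)$, and set
\begin{equation}\label{eq:D}
r_1=e^{\eta}r,\qquad
D=\max\Big\{k,\ \Big\lceil\frac1\eta\log\frac{144\,s^4K^4}{\eta\tau}\Big\rceil\Big\}.
\end{equation}
Let $\tilde u$ and $\tilde G$ be the degree $D$ Taylor polynomials of $u$ and $G$
at $z=0$.

\begin{lemma}\label{lem:validate}
Suppose that on $\ball(r_1)$,
\begin{equation}\label{eq:conditions}
\|\tilde u\|_\infty\le2\qquad\text{and}\qquad\max_{i,j}|\tilde G_{ij}|\le2sK.
\end{equation}
Then the expression is defined and holomorphic on $\ball(r)$, and there
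$\|u(z)-\tilde u(z)\|_\infty\le\tau\,(\|z\|/r)^{D+1}$.
\end{lemma}

The proof treats \eqref{eq:program} as a single system of equations and applies
Krawczyk's method \cite{krawczyk}, with $\tilde G$ as the preconditioner. All
cancellation between layers is already contained in $\tilde G$, so no loss
accumulates from layer to layer.

The polynomials $\tilde u$ and $\tilde G$ are far too large to write down.
However, their restrictions to a line are cheap to work with, and by
\eqref{eq:detect} this is all that is needed to test \eqref{eq:conditions}.

\section{Pseudocode and Analysis}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm LineBound}\\
\textbf{Hyperparameters:} $\Lambda>1$ (default $\sqrt{n+1}$) and $\eta\in(0,1)$
(default $\frac13$).\\
\textbf{Input:} a scaled expression, a radius $r$, a degree $k\ge2$, and
$\tau,\delta\in(0,1)$.\\
\textbf{Output:} a coefficient $\beta$, or \textsc{fail}.
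\smallskip\hrule
\begin{enumerate}
\item Define $r_1$ and $D$ by \eqref{eq:D}. Set
$N=\lceil(2/q)\log(2D/\delta)\rceil$, $m=\lceil\log_2n\rceil$, and
$a_k=\dots=a_D=0$.
\item Repeat $N$ times, independently:
\begin{enumerate}
\item Draw a random direction $w$ and uniform sign vectors $\xi\in\{\pm1\}^s$ and
$\zeta\in\{\pm1\}^n$.
\item Compute $\tilde u(tr_1w)$ and $\tilde G(tr_1w)\xi$ as polynomials in $t$.
Evaluate them at the $16D$-th roots of unity. Return \textsc{fail} if an entry of
the first exceeds $\frac32$ in modulus, or an entry of the second exceeds
$\frac32sK$.
\item For $j=k,\dots,D$, let $H_j=\nabla^2p_j(w)/(j(j-1))$ and set
$a_j\leftarrow\max\big\{a_j,\ (n\|(H_j^*H_j)^m\zeta\|)^{1/(2m)}\big\}$.
\end{enumerate}
\item Return
$\beta=\sum_{j=k}^D\min\{a_j,\,2Mr_1^{-j}\}\,r^{j-k}+\tau Mr^{-k}$.
\end{enumerate}
\hrule\medskip

No matrix is ever formed. Step 2(b) is a forward pass on truncated power series,
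and step 2(c) uses Hessian-vector products on such series.

\begin{theorem}\label{thm:main}
LineBound uses $O(NsD^3\log n)$ operations and has the following properties.
\begin{enumerate}
\item \emph{Validity.} For every scaled expression and every $r$, with probability
at least $1-\delta$, either it returns \textsc{fail}, or the expression is
holomorphic on $\ball(r)$ with $\|u\|_\infty\le3$ and $\beta\ge\beta_k^*(r)$.
\item \emph{Success.} If the expression is regular on each of the $N$ sampled discs
$\{tw:|t|\le e^{2\eta}r\}$, it returns a number
$\beta\le(2/\eta+\tau)Mr^{-k}$.
\item \emph{Tightness.} If the expression is regular on $\ball(\bar r)$, where
$\bar r\ge e^{2\eta}\Lambda r$, it always returns a number, and
\[
\beta\le\frac{2\Lambda^{k-2}}{1-\Lambda r/\bar r}\,\beta_k^*(\bar r)+\tau Mr^{-k}.
\]
\end{enumerate}
\end{theorem}

Validity does not assume regularity. A radius that is too large, or a value of $K$
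too small to bound $G$, is therefore safe to try. With the default
hyperparameters, $N=O(\log(D/\delta))$, and taking $\bar r=2\sqrt{n+1}\,r$ gives
\eqref{eq:headline}.

\subsection{Boxes and Deep Networks}

Part 2 asks only that the expression tolerate \emph{random} complex perturbations.
With the default $\Lambda$ we have $\Pr[|w_i|>t]\le e^{-t^2/2}$, so these
perturbations have size about $r$ in each coordinate.

To cover a box $[-b,b]^n$, take $r=b\sqrt n$. With probability $1-\delta$, all
sampled discs then lie in
$\{\|z\|_\infty\le 2b\sqrt{2n\log(nN/\delta)}\}$. Regularity on this complex box
suffices for success, so the loss in radius is again about $\sqrt n$.

The loss can be much smaller than $\sqrt n$, even for deep expressions.

\begin{proposition}\label{prop:net}
Let $h^1=W^1x$ and $h^{i+1}=W^{i+1}\tanh(h^i)$ for $i<\ell$, where the $n\times n$
matrices $W^i$ have independent $\mathcal N(0,1/n)$ entries. Fix $x_0\in\R^n$ and
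$z\in\Cx^n$. With probability at least $1-17\,\ell\,\|z\|\sqrt{\log(2n)/n}$, no
coordinate of any $h^i$ moves by more than $\frac13$ on the disc
$\{x_0+tz:|t|\le1\}$.
\end{proposition}

Give the coordinates of each $h^i$ scale $\frac13$, and take the other scales and
$K$ large enough. By a union bound, LineBound succeeds with probability $0.99$ at
a radius $r=\Omega(1/(N\ell\sqrt{\log n}))$. The first layer alone limits the
radius of regularity to about $\frac13$. So on these networks the loss is linear
in the depth and only polylogarithmic in the width. For comparison, the product of
the spectral norms of the weight matrices is about $2^\ell$.

\section{Diagonal Bounds}

A \emph{diagonal enclosure} of a real function $f$ is a list of intervals
$I_1,\dots,I_n$ such that
\begin{equation}\label{eq:diag}
f(x_0+z)\in f(x_0)+\nabla f(x_0)^{\mathsf T}z+\sum_{i=1}^nI_iz_i^2
\qquad\text{for all real }z\text{ with }\|z\|\le r.
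\end{equation}
This is the form proposed in \cite{autobound} for a reverse-mode algorithm. Let
$\omega^*$ be the smallest mean width of the intervals in any such enclosure.

\begin{theorem}\label{thm:diag}
For $\epsilon\in(0,1)$, there is an algorithm that uses
$s\cdot\mathrm{poly}(1/\epsilon,\log(sK/(\tau\delta)))$ operations and, with
probability at least $1-\delta$, behaves as follows. It returns either
\textsc{fail} or a valid diagonal enclosure. If the expression is regular on
$\ball(\bar r)$ with $\bar r=2\sqrt{n+1}\,r$, it returns an enclosure of mean
width at most
\[
(1+\epsilon)\,\omega^*+4\bar r\,\beta_3^*(\bar r)+2\tau Mr^{-2}.
\]
\end{theorem}

The proof bounds the cubic remainder with LineBound. It then finds nearly optimal
diagonal matrices above and below the Hessian, using polylogarithmically many
Hessian-vector products.

\chapter{Optimality}\label{chap:opt}

\section{Lower Bounds}

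A \emph{measurement} of a polynomial is the exact value of a complex-linear
functional of its coefficients. A function value, or a directional derivative of
any order at any complex point, is one measurement. A gradient or a Hessian-vector
product is $n$ measurements.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$,
$C\ge1$ and $\Lambda>1$. Suppose a randomized algorithm makes $Q\ge1$ adaptive
measurements of a real polynomial $f$ of degree at most $2n+k$. Suppose that for
every such $f$, with probability at least $0.95$, it returns $\beta$ with
\[
\beta_k^*(r)\le\beta\le C\,\beta_k^*(\Lambda r).
\]
Then
\[
QC^2\ge\frac{c}{n\log k}\binom{n+k-1}{k},
\qquad\text{and if }\Lambda\ge\sqrt2,\qquad
QC^2\ge\frac{c\,(1-\Lambda^{-2})^{-n}}{n^2\log(n+k)}.
\]
\end{theorem}

Fix $k$. By the first inequality, polylogarithmically many gradients or
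Hessian-vector products cannot improve the factor $n^{k/2-1}$ in
\eqref{eq:headline} by more than a polylogarithm. By the second, if $Q$ and $C$
are polynomial in $n$, then $\Lambda=\Omega(\sqrt{n/\log n})$.

For the polynomials in the theorem no validation is needed. Run step 2(c) alone
with $D=2n+k$, and return $\sum_ja_jr^{j-k}$. By the proof of
Theorem~\ref{thm:main}, this achieves $C=2D\Lambda^{k-2}$ with
$q^{-1}\mathrm{poly}(n)$ measurements. Hence for $\sqrt2\le\Lambda\le\sqrt{n+1}$
and this $C$, the number of measurements required is
\[
(1-\Lambda^{-2})^{-n}\cdot n^{\pm O(1)}.
\]

An additive error does not evade the theorem, since $f$ can be rescaled. Requiring
validity only at real points changes $C$ by a factor $2^{k/2}$ and $\Lambda$ by a
factor $\sqrt2$. Indeed the hard instances are real forms of some degree $j$, and
by Banach's theorem their complex and real norms differ by at most $2^{j/2}$.

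\section{Limitations}

\paragraph{Randomness.} Our bounds can be wrong with probability $\delta$. A
deterministic version of Theorem~\ref{thm:main} would test in polynomial time
whether an arithmetic formula $P$ with integer constants is identically zero,
which is an open problem. To see this, take $f=x_1^2P$, $x_0=0$, $k=2$ and
$r=d\sqrt n$, where $d$ bounds the degree of $f$. Choose scales and $K$ of
polynomial bit length that make the formula regular, and take $\tau<1/M$. If
$P=0$, then $\beta<r^{-2}$. Otherwise $|f|\ge1$ somewhere on $\{0,\dots,d\}^n$, so
$\beta\ge r^{-2}$.

\paragraph{Complex values.} Tightness is measured on a complex ball. A comparable
guarantee in terms of real values alone would be NP-hard to meet. Given a 3-CNF
formula, let $P(x)$ be the sum over its clauses of $\prod(1\mp x_i)^2$, with one
factor per literal that vanishes when the literal is true. Let
$f(x)=e^{-\lambda P(x)}\sum_ix_i^2$ and $x_0=0$. If the formula is satisfiable, the
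sharp real quadratic coefficient at radius $\sqrt n$ is $1$. Otherwise $P\ge1$ on
$\R^n$, and the coefficient is at most $e^{-\lambda}$ at every radius.

\paragraph{Scope.} Theorem~\ref{thm:lower} does not cover algorithms that exploit
the expression in other ways, and we do not know whether they can beat $\sqrt n$
on large trust regions. An atom such as $\mathrm{relu}$ is covered only while its
argument stays away from the kink. We have not analyzed rounding errors or run
experiments.

\chapter{Applications}\label{chap:apps}

\paragraph{MM optimization and Jensen's inequality.} The upper bound in
\eqref{eq:diag} is a separable majorizer in all $n$ variables. It gives
per-coordinate steps that cannot increase the loss, without the restriction to a
low-dimensional subspace used in \cite{universal}. Taking expectations in
\eqref{eq:diag} gives $\E f(X)-f(x_0)\in\sum_iI_i\operatorname{Var}(X_i)$ for every
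random vector $X$ that has mean $x_0$ and stays in the trust region.

\paragraph{Robustness.} When LineBound returns a number, part 1 of
Theorem~\ref{thm:main} bounds every neuron of an analytic network under all input
perturbations of norm at most $r$. Randomized smoothing \cite{cohen} also derives
worst-case guarantees from noise, but for a smoothed model. Here the guarantee is
for the original network.

\paragraph{Zeros of polynomials.} Suppose a polynomial $g$ has $g(0)\ne0$ and
vanishes somewhere in $\|z\|<1$. Applying Theorem~\ref{thm:lines} to $1/g$ and
letting $M\to\infty$ shows that $g(tw)$ has a root with $|t|\le1$ with probability
at least $q$. So the distance to the nearest complex zero can be estimated within
$\sqrt{n+1}$ from $O(\log(1/\delta))$ univariate polynomials, whatever the degree.
Likewise, step 2(c), run up to the degree of a polynomial, estimates Smale's
quantity $\gamma=\max_{j\ge2}(\|p_j\|/\|p_1\|)^{1/(j-1)}$ within
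$\max\{2,\sqrt{n+1}\}$.

\chapter{Related Work}\label{chap:related}

The problem studied here comes from \cite{autobound}. Taylor models \cite{makino}
and Lagrange models \cite{hoeven} also propagate a multivariate polynomial and an
error term through an expression. Neumaier \cite{neumaier} discusses their cost
and overestimation. Ataei \cite{ataei} derives quadratic bounds from the reverse
form of the second-order chain rule. These methods are deterministic. We know of
no earlier method whose cost is polynomial in the dimension, degree and depth, and
whose guaranteed radius does not depend on the depth.

Theorem~\ref{thm:lines} is a quantitative form of a phenomenon found by Sibony and
Wong \cite{sibony} and developed by Alexander \cite{alexander}: a bound on enough
complex lines implies a bound on a ball. Benelkourchi, Jennane and Zeriahi
\cite{bjz} use P\'olya's inequality to compare volume with capacity in several
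variables. Our proof uses the same classical ingredients. We have not seen the
exact threshold $1-q$ stated, or its match with query complexity.

Random probes have long been used to bound matrix norms \cite{dixon} and
first-order condition numbers \cite{kenney}. The closest higher-order work is by
B\"urgisser, Cucker and Lairez \cite{bcl}, who estimate $\gamma$ for a black-box
polynomial within a factor polynomial in its dimension and degree. Gunn
\cite{gunn} sketches a computation by differentiating it along random complex
directions, under an assumption on the decay of its Taylor series. Our algorithm
verifies the decay it needs.

For a single explicit form of degree $k$, the factor $n^{k/2-1}$ is known
\cite{he}, and random contraction was used for cubic forms by Khot and Naor
\cite{khot}. The diagonal problem in Theorem~\ref{thm:diag} is the dual of the
MaxCut semidefinite program. It is related to Grothendieck factorization
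\cite{tropp}, and has fast solvers for explicit matrices \cite{arora,lee}. We give
a proof because we need relative error from matrix-vector products alone. It
borrows the sketching idea of \cite{arora} and the diagonal estimator of
\cite{bekas}. The relative entropy calculation behind Theorem~\ref{thm:lower} is
standard in adaptive sensing \cite{arias}.

\chapter{Summary and Conclusions}\label{chap:end}

We have shown that a few random complex lines control a holomorphic function on a
ball, and have found the exact probability with which they do so. Combined with a
single fixed-point argument for the whole expression, this gives Taylor remainder
bounds at nearly the cost of evaluation, on trust regions whose guaranteed size
does not decay with depth. For methods that query derivatives, the radius and the
tightness are both essentially optimal. The main remaining questions are whether
the structure of the expression can be used to do better, and how to treat
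nonsmooth atoms beyond their first kink.

\appendix
\chapter{Proofs}\label{app}

\section{Proof of Theorem~\ref{thm:lines}}

Let $S$ be the given set of directions. Fix an integer $m\ge1$, and let $p$ be the
degree $j$ homogeneous part of $g^m$. For $w\in S$, the number $p(w)$ is the
coefficient of $t^j$ in $g(tw)^m$. So $|p(w)|\le M^m$ by Cauchy's estimate. Because
$\Pr[S]+q>1$, Lemma~\ref{lem:hom} provides $w\in S$ with $\|p\|\le|p(w)|$. Hence
$\|p\|\le M^m$.

Taking $m=1$, the homogeneous expansion of $g$ converges locally uniformly on
$\|z\|<1$, which gives the extension. For general $m$, summing over $j$ gives
$|g(z)|^m\le M^m/(1-\|z\|)$. Take $m$-th roots and let $m\to\infty$.

For sharpness, take $M=1$ and $g(z)=\lambda z_1$ with $\lambda>1$. The conclusion
is false, while the bound holds on the disc with probability
$1-(1-\lambda^{-2}\Lambda^{-2})^n$. This tends to $1-q$ as $\lambda\to1$. \qed

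\section{Proof of Lemma~\ref{lem:validate}}

In this proof, vectors in $\Cx^s$ carry the maximum norm and matrices carry the
induced norm. Put $\Gamma=2s^2K$ and $\theta=e^{-\eta D}$. Then
$\|\tilde G\|\le\Gamma$ on $\ball(r_1)$, and $\theta\le\tau/(36\Gamma^2K^2)$ by
\eqref{eq:D}. For $\|u\|\le3$, Cauchy's estimate gives $\|\Phi'(u)\|\le K$ and
$\|\Phi''(u)[h,h']\|\le4K\|h\|\|h'\|$.

Define the residuals
\[
e=\tilde u-\Phi(\tilde u)-Bz,\qquad E=I-\tilde G\,(I-\Phi'(\tilde u)).
\]
Both are holomorphic on $\ball(r_1)$. The first $n$ coordinates of $e$ vanish, so
$\|e\|\le2+K\le2K$ there. Also $\|E\|\le1+\Gamma(1+K)\le2\Gamma K$. Both residuals
vanish to order $D+1$ at $0$, because $u-\tilde u$ and $G-\tilde G$ do. The Schwarz
lemma on lines through the origin gives
\[
\|e\|\le2K\theta,\qquad\|E\|\le2\Gamma K\theta\qquad\text{on }\ball(r).
\]

Fix $z\in\ball(r)$ and put $\alpha=4\Gamma K\theta\le\tau$. For $\|h\|\le\alpha$,
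let
\[
\Psi(h)=h-\tilde G\,\big(\tilde u+h-\Phi(\tilde u+h)-Bz\big).
\]
Then $\|\Psi(0)\|=\|\tilde Ge\|\le\alpha/2$. Moreover
$\Psi'(h)=E+\tilde G\,(\Phi'(\tilde u+h)-\Phi'(\tilde u))$, so
\[
\|\Psi'(h)\|\le2\Gamma K\theta+4\Gamma K\alpha\le18\Gamma^2K^2\theta\le\tfrac12.
\]
Thus $\Psi$ is a contraction of $\{\|h\|\le\alpha\}$ into itself, and has a fixed
point $h$. Since $\|E\|<1$, the matrix $\tilde G$ is invertible. Therefore
$\tilde u+h$ solves \eqref{eq:program}, and its norm is at most $3$.

The system \eqref{eq:program} is triangular. By induction on $i$, evaluating the
expression in order produces exactly this solution, with every argument inside the
domain of its atom. Each $u_i$ is then holomorphic on $\ball(r)$, as a composition
of holomorphic functions. Finally, $\|u-\tilde u\|\le\tau$ on $\ball(r)$, and one
more use of the Schwarz lemma gives the claim. \qed

\section{Proof of Theorem~\ref{thm:main}}

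We use two elementary facts.
\begin{itemize}
\item[(F1)] For a fixed complex matrix $A$ and a uniform sign vector $\xi$, we have
$|(A\xi)_i|\ge|A_{ij}|$ with probability at least $\frac12$. Indeed, given the
other signs, at least one choice of $\xi_j$ achieves this.
\item[(F2)] For a univariate polynomial of degree at most $D$, the maximum modulus
on the $16D$-th roots of unity is at least $1-\pi/16>\frac34$ times the maximum on
the unit circle. This follows from Bernstein's inequality, since each point of the
circle is within arc length $\pi/(16D)$ of such a root.
\end{itemize}

\paragraph{Cost.} Running the expression on series truncated at degree $D$ gives
$\tilde u(tr_1w)$ in $O(sD^2)$ operations. Solving the triangular system
$y=\xi+\Phi'(u)y$ on such series gives $\tilde G(tr_1w)\xi$ at the same cost. The
evaluations in step 2(b) also cost $O(sD^2)$.

Reverse-mode differentiation gives an expression of size $O(s)$ for
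$\nabla^2f(x)y$ \cite{griewank}. The vector $\nabla^2p_j(w)y$ is the coefficient
of $t^{j-2}$ in $\nabla^2f(x_0+tw)y$, so it costs $O(sD^2)$. Because $H_j$ is
symmetric, $H_j^*y=\overline{H_j\bar y}$. Step 2(c) needs at most $2mD$ such
products. This gives the stated total.

\paragraph{The numbers $a_j$.} By Banach's theorem,
$\|H_j\|\le\Lambda^{j-2}\|p_j\|$ in the spectral norm. Since $\|\zeta\|=\sqrt n$
and $n^{3/(4m)}\le2$, we always have
\begin{equation}\label{eq:aupper}
a_j\le2\Lambda^{j-2}\|p_j\|.
\end{equation}
Conversely, choose a unit vector $y$ with $|p_j(y)|=\|p_j\|$. The function
$g(w)=y^{\mathsf T}\nabla^2p_j(w)y/(j(j-1))$ is a homogeneous polynomial in $w$,
and $g(y)=p_j(y)$. By Lemma~\ref{lem:hom}, $\|H_j\|\ge|g(w)|\ge\|p_j\|$ with
probability at least $q$. Given $w$, some entry of $(H_j^*H_j)^m$ has modulus at
least $\|H_j\|^{2m}/n$. By (F1), a single repetition therefore yields an estimate
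of at least $\|p_j\|$ with probability at least $q/2$.

\paragraph{Validity.} The conditions \eqref{eq:conditions} do not depend on the
random choices. Suppose the first is false for a coordinate $i$. Apply
\eqref{eq:detect} to $z\mapsto\tilde u_i(r_1z)$ and use (F2). Each repetition then
returns \textsc{fail} with probability at least $q$.

Suppose the second is false for an entry $(i,j)$. By (F1), with probability at
least $\frac12$ the polynomial $(\tilde G\xi)_i$ exceeds $2sK$ somewhere on
$\ball(r_1)$. Since $w$ is independent of $\xi$, the same argument shows that each
repetition returns \textsc{fail} with probability at least $q/2$.

We have $(1-q/2)^N\le\delta/(2D)$. By a union bound, outside an event of
probability $\delta$, a number is returned only if \eqref{eq:conditions} holds and
$a_j\ge\|p_j\|$ for all $j$. In that case Lemma~\ref{lem:validate} applies. Since
$M\tilde u_s=\sum_{j=1}^Dp_j$, Cauchy's estimate also gives
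$\|p_j\|\le2Mr_1^{-j}$. Hence on $\ball(r)$,
\[
|R_{k-1}(z)|\le\sum_{j=k}^D\|p_j\|\,\|z\|^j+\tau M(\|z\|/r)^{D+1}\le\beta\|z\|^k.
\]

\paragraph{Success.} By regularity, $u(tr_1w)$ and $G(tr_1w)\xi$ are holomorphic
for $|t|\le e^\eta$, with entries bounded by $1$ and $sK$ respectively. By Cauchy's
estimate, truncation at degree $D$ changes them on $|t|=1$ by at most these bounds
times
\[
\sum_{j>D}e^{-\eta j}\le e^{-\eta D}/\eta\le\tfrac12.
\]
So every test passes. The second term in each minimum in step 3 gives
$\beta\le(2\sum_{j\ge1}e^{-\eta j}+\tau)Mr^{-k}\le(2/\eta+\tau)Mr^{-k}$.

\paragraph{Tightness.} All sampled discs lie in $\ball(\bar r)$, so a number is
returned. By \eqref{eq:aupper} and \eqref{eq:cauchy},
\[
a_jr^{j-k}\le2\Lambda^{k-2}\,(\Lambda r/\bar r)^{j-k}\,\beta_k^*(\bar r).
\]
Summing over $j\ge k$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:net}}

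For a series $c(t)=\sum_{j\ge1}c_jt^j$ with coefficients in $\Cx^n$, let
\[
|c|_2=n^{-1/2}\sum_j\|c_j\|,\qquad|c|_\infty=\sum_j\|c_j\|_\infty.
\]
The elementwise product satisfies $|c\odot c'|_2\le|c|_2|c'|_\infty$.

Let $c^i$ and $g^i$ be the increments of $h^i$ and $\tanh(h^i)$ along $x_0+tz$, and
put $g^0=tz$ and $b_i=|c^i|_\infty$. We have $c^i=W^ig^{i-1}$, where $W^i$ is
independent of $g^{i-1}$. Write $\E_i$ for expectation over $W^i$. The Gaussian
second moment, and the usual bound on a maximum of Gaussians applied to real and
imaginary parts, give
\[
\E_i|c^i|_2\le|g^{i-1}|_2,\qquad\E_ib_i\le2\sqrt{\log(2n)}\,|g^{i-1}|_2.
\]

At a real point, the first Taylor coefficient of $\tanh$ is at most $1$ in modulus.
The others are at most $2$, because $|\tanh|\le\tan1<2$ on the strip
$|\operatorname{Im}t|\le1$. So if $b_i\le\frac13$, then
\[
|g^i|_2\le\Big(1+\frac{2b_i}{1-b_i}\Big)|c^i|_2\le e^{3b_i}|c^i|_2.
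\]

Let $\chi_i$ be the indicator of $b_1+\dots+b_i\le\frac13$, and let
$Z_i=\chi_ie^{-3(b_1+\dots+b_i)}|g^i|_2$. The inequalities above give
$\E Z_i\le\E Z_{i-1}\le\|z\|/\sqrt n$. Since $\chi_{i-1}|g^{i-1}|_2\le eZ_{i-1}$,
we obtain
\[
\E[\chi_{i-1}b_i]\le2e\,\|z\|\sqrt{\log(2n)/n}.
\]
If $\chi_\ell=0$, then $\sum_{i\le\ell}\chi_{i-1}b_i>\frac13$. By Markov's
inequality this has probability at most $6e\,\ell\,\|z\|\sqrt{\log(2n)/n}$, and
$6e<17$. If $\chi_\ell=1$, every $b_i$ is at most $\frac13$, as required. \qed

\section{Proof of Theorem~\ref{thm:diag}}

For a real symmetric matrix $A$, let $\mu(A)$ be the least trace of a diagonal
matrix $\Delta$ with $-\Delta\preceq A\preceq\Delta$. Let $\omega(A)$ be the least
value of $\tr(U-V)$ over diagonal matrices with $V\preceq A\preceq U$.

\begin{lemma}\label{lem:sym}
Using $\mathrm{poly}(1/\epsilon,\log(n/\delta))$ products with $A$, and $O(n)$
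further operations per product, one can find with probability $1-\delta$ a
diagonal $\Delta\succeq\pm A$ with $\tr\Delta\le(1+\epsilon)\mu(A)$.
\end{lemma}
\begin{proof}
One Gaussian probe detects the case $A=0$, so assume $A\ne0$. Let
$b=\lceil4\epsilon^{-1}\log n\rceil$ and $\theta=\epsilon^2/800$. For $x\in\R^n$,
put $S=\diag(e^{x_i})$ and $X=S^{-1/2}AS^{-1/2}$, and define
\[
F(x)=\log\|X\|_{2b}+\log\tr S,\qquad\|X\|_{2b}=(\tr X^{2b})^{1/(2b)}.
\]
Since $\|X\|_{2b}S\succeq\pm A$, we have $F\ge\log\mu(A)$. Since
$\|A\|\le\mu(A)$, we have $F(0)\le\log\mu(A)+2\log n$.

\emph{Descent.} Put $Y=X^{2b}/\tr X^{2b}$, $y_i=Y_{ii}$ and $\pi_i=S_{ii}/\tr S$.
Then $\nabla F=\pi-y$. Along a direction $h$ with $\|h\|_\infty\le1$, the trace of
$X^{2b}$ becomes $\psi(t)=\tr\big((e^{-t\diag h}X)^{2b}\big)$. Now $\psi''(0)$ is a
sum of $(2b)^2$ traces, each at most $\psi(0)$ by H\"older's inequality for
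Schatten norms. The second derivative of $\log\tr S$ along $h$ is at most $1$. So
the second derivative of $F$ along $h$ is at most $2b+1$, at every $x$.

For a standard Gaussian vector $g$, the coordinate $(X^bg)_i$ is Gaussian with
variance $(X^{2b})_{ii}$. Hence $O(\theta^{-2}\log(n/\delta'))$ probes estimate all
these variances within a factor $1\pm\theta/4$, with probability $1-\delta'$. This
yields $\hat y$ with $\|\hat y-y\|_1\le\theta$, and a number $\nu$ with
$\|X\|_{2b}\le\nu\le(1+\theta)\|X\|_{2b}$.

Start at $x=0$. While $\|\pi-\hat y\|_1>2\theta$, subtract
$\frac{\theta}{2b+1}\operatorname{sign}(\pi-\hat y)$ from $x$. Each step lowers $F$
by at least $\theta^2/(4b+2)$, so there are $O(b\theta^{-2}\log n)$ steps. We cap
the number of rounds accordingly and take $\delta'$ to be $\delta$ divided by the
cap. On termination $\|\pi-y\|_1\le3\theta$, and we return
$\Delta=\nu S\succeq\pm A$.

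\emph{Near-optimality.} Let $\Delta^*$ attain $\mu(A)$ and put
$T=S^{-1}\Delta^*$, so that $T\succeq\pm X$. Let $P$ be diagonal with
$P_{ii}=\min\{1,\sqrt{\pi_i/y_i}\}$, and let $Z=\operatorname{sign}(X)Y$. The
positive and negative parts of $Z$ sum to $Y$, so
\[
\tr(PXPZ)\le\tr(PTPY)\le\sum_iT_{ii}\pi_i=\mu(A)/\tr S.
\]
Next,
$\tr((I-P)^2Y)=\sum_i(\sqrt{y_i}-\sqrt{\pi_i})_+^2\le3\theta$. Writing
$X-PXP=(I-P)X+PX(I-P)$ and using Cauchy--Schwarz gives
\[
|\tr((X-PXP)Z)|\le2\sqrt{3\theta}\,\|X\|\le\tfrac\epsilon8\|X\|_{2b}.
\]
By the power mean inequality,
\[
\tr(XZ)=\frac{\tr|X|^{2b+1}}{\tr X^{2b}}\ge n^{-1/(2b)}\|X\|_{2b}
\ge\big(1-\tfrac\epsilon8\big)\|X\|_{2b}.
\]
Together these give $(1-\epsilon/4)\|X\|_{2b}\tr S\le\mu(A)$. Therefore
$\nu\tr S\le(1+\epsilon)\mu(A)$.
\end{proof}

\begin{lemma}\label{lem:twosided}
Within the same bounds, one can find diagonal matrices $V\preceq A\preceq U$ with
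$\tr(U-V)\le(1+\epsilon)\omega(A)$.
\end{lemma}
\begin{proof}
Write $\omega=\omega(A)$, which is unchanged by adding a diagonal matrix to $A$.
Let $A^0$ be the off-diagonal part of $A$. If $V\preceq A^0\preceq U$ with $U,V$
diagonal, then $V\preceq0\preceq U$. So $\mu(A^0)\le\omega$. Write
$A^0=T^{1/2}XT^{1/2}$, where $T$ attains $\mu(A^0)$ and $\|X\|\le1$. By
Cauchy--Schwarz,
\[
\sum_i\|A^0e_i\|\le\sqrt{\tr T}\,\|T^{1/2}X\|_F\le\tr T\le\omega.
\]

For a uniform sign vector $\zeta$, let $J=\diag(\zeta\odot A\zeta)$. Then
$\E|J_{ii}-A_{ii}|\le\|A^0e_i\|$, and so
\[
\E\,\mu(A-J)\le\mu(A^0)+\sum_i\E|J_{ii}-A_{ii}|\le2\omega.
\]
Thus $\mu(A-J)\le4\omega$ with probability at least $\frac12$. Apply
Lemma~\ref{lem:sym} to $A-J$ for $O(\log(1/\delta))$ independent choices of $J$,
and keep the result with the smallest trace. With high probability this gives $J$
and $\Delta\succeq\pm(A-J)$ with $\tr\Delta\le8\omega$.

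The matrices $A_\pm=\Delta\pm(A-J)$ are positive semidefinite. For them only the
upper constraint in the definition of $\mu$ matters, so
\[
\mu(A_+)+\mu(A_-)=2\tr\Delta+\omega\le17\omega.
\]
Apply Lemma~\ref{lem:sym} with accuracy $\epsilon/17$ to obtain
$\Delta_\pm\succeq A_\pm$. Then $U=J+\Delta_+-\Delta$ and $V=J+\Delta-\Delta_-$
satisfy $V\preceq A\preceq U$ and $\tr(U-V)\le\omega+\epsilon\omega$. A union bound
over the calls gives the required probability.
\end{proof}

To prove the theorem, run LineBound with $k=3$ and the default hyperparameters to
obtain $\beta$. Apply Lemma~\ref{lem:twosided} to $A=\frac12\nabla^2f(x_0)$, where
each product costs $O(s)$. Use failure probability $\delta/2$ for each. Return
\[
I_i=[V_{ii}-\beta r,\ U_{ii}+\beta r].
\]
This is valid because $R_1(z)=z^{\mathsf T}Az+R_2(z)$ and
$|R_2(z)|\le\beta r\|z\|^2$.

Letting $z\to0$ along lines in \eqref{eq:diag} shows that
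$\omega(A)\le n\omega^*$. So the mean width is at most
$(1+\epsilon)\omega^*+2\beta r$. By part 3 of Theorem~\ref{thm:main},
$2\beta r\le4\bar r\beta_3^*(\bar r)+2\tau Mr^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal D_d=\binom{n+d-1}{d}$ be the dimension of the space of complex forms
of degree $d$.

\begin{lemma}\label{lem:lower}
Let $d\ge2$ and $F\ge1$. Suppose an algorithm makes $Q\ge1$ measurements of any
complex form $p$ of degree $d$ and, with probability at least $0.9$, returns a
number in $[\|p\|,F\|p\|]$. Then $QF^2\ge c_0\mathcal D_d/(n\log d)$ for an
absolute constant $c_0>0$.
\end{lemma}
\begin{proof}
We may assume $Q<\mathcal D_d$. Use the inner product in which the monomials are
orthogonal and $z^\alpha$ has squared length $\alpha!/d!$. For a unit vector $a$,
the form $\kappa_a(z)=(\bar a^{\mathsf T}z)^d$ has length $1$, has
$\|\kappa_a\|=1$, and satisfies $\langle p,\kappa_a\rangle=p(a)$. Integrating
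monomials over the sphere shows that, for uniformly random $a$ and any $\varphi$
of length $1$,
\begin{equation}\label{eq:isotropy}
\E_a|\langle\varphi,\kappa_a\rangle|^2=1/\mathcal D_d.
\end{equation}

Let $g$ be a standard complex Gaussian form, so that $\Pr[|g(a)|>t]=e^{-t^2}$ for
each unit vector $a$. The sphere has a $1/(2d)$-net with at most $(5d)^{2n}$
points. By Banach's theorem $g$ is $d\|g\|$-Lipschitz on $\ball(1)$, so $\|g\|$ is
at most twice its maximum on the net. Hence with probability at least $0.99$,
\[
\|g\|\le L:=2\sqrt{2n\log(5d)+5}.
\]

Put $\lambda^2=\mathcal D_d/(8Q)$. Let $P_0$ and $P_a$ be the distributions of the
algorithm's transcript on the inputs $g$ and $g+\lambda\kappa_a$. By Gram--Schmidt
we may assume that it measures inner products with orthonormal forms
$\varphi_1,\dots,\varphi_Q$, each determined by its random seed and the earlier
answers. Given the past, the $i$-th answer is a complex Gaussian of variance $1$.
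Its mean is $0$ under $P_0$ and $\lambda\langle\kappa_a,\varphi_i\rangle$ under
$P_a$. The chain rule for relative entropy and \eqref{eq:isotropy} give
\[
\E_a\,\mathrm{KL}(P_0\,\|\,P_a)
=\lambda^2\,\E_{P_0}\sum_{i=1}^Q\E_a|\langle\kappa_a,\varphi_i\rangle|^2=\tfrac18.
\]
By Pinsker's inequality, $P_0$ and the mixture $\E_aP_a$ are within total variation
distance $\frac14$.

Under $P_0$ the output is at most $FL$ with probability at least $0.89$. Under the
mixture this event therefore has probability at least $0.64$. Under the mixture the
output is also at least $\lambda-L$ with probability at least $0.89$. The two
events intersect, so $\lambda\le(F+1)L\le2FL$. Squaring gives the claim.
\end{proof}

Now consider the algorithm in the theorem, with $x_0=0$. Let $0\le j\le2n$ and
$d=k+j$. For a real form $f$ of degree $d$ we have $\beta_k^*(r)=r^j\|f\|$, so the
algorithm estimates $\|f\|$ within a factor $C\Lambda^j$.

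Write a complex form as $p=f_1+if_2$ with real forms $f_1,f_2$. Conjugating the
coefficients of $p$ preserves $\|p\|$, so
$\|p\|\le\|f_1\|+\|f_2\|\le2\|p\|$. A measurement of $f_1$ or $f_2$ can be computed
from two measurements of $p$. Running the algorithm on both parts therefore meets
the hypothesis of Lemma~\ref{lem:lower} with $4Q$ measurements and
$F=2C\Lambda^j$. Hence
\begin{equation}\label{eq:final}
QC^2\ge\frac{c_0\,\mathcal D_{k+j}\,\Lambda^{-2j}}{16\,n\log(k+j)}.
\end{equation}
Taking $j=0$ proves the first inequality.

For the second, the numbers $q\,\mathcal D_j\Lambda^{-2j}$, for $j\ge0$, form a
negative binomial distribution with mean $n/(\Lambda^2-1)\le n$. By Markov's
inequality, at least half of its mass lies on $j\le2n$. So some $j\le2n$ satisfies
$\mathcal D_j\Lambda^{-2j}\ge1/(q(4n+2))$. Since
$\mathcal D_{k+j}\ge\mathcal D_j$, substituting this $j$ into \eqref{eq:final}
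completes the proof. \qed

\end{document}
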